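# Mode-by-Mode Learning Curves in Kernel Regression Beyond Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Bordelon, Canatar and Pehlevan gave an approximate formula for the average error of kernel regression in each eigenmode of the kernel. Its sum over modes has since been proved correct in several settings. We determine the individual mode errors. For invariant kernels on the sphere, the hypercube and similar spaces, we prove a finite-sample formula whose relative error is small for every mode and every square-integrable target, under a tail bound on the spectrum and a fourth moment bound. The formula has a term that is missing from the original prediction and from its later refinement for Gaussian features. This term is negligible in the total error, but it can multiply the error of a single mode by an arbitrarily large factor. On $\mathbb S^{d-1}$ the result covers ridgeless regression with the Neural Tangent Kernel (NTK) and sample sizes exponential in $d$. There the Gaussian prediction is correct in every mode at subexponential sample sizes, and it can fail at exponential ones.

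## 1 Introduction

A learning curve says how much error remains after $p$ examples. Its spectral decomposition says where that error lies. Bordelon, Canatar and Pehlevan (2020, Proposition 3), hereafter BCP, predicted this decomposition for kernel regression, using a continuous approximation and a replica calculation. In their formula the error in a mode depends on the target only through that mode. They noted that this might not survive a full treatment.

Rigorous work on kernels has since concentrated on the total error. Such results do not determine the decomposition. A low-dimensional mode can carry a fraction of order $1/p$ of the total, far below the accuracy to which the total is known. Our goal is to compute every mode error up to a factor close to one, however small that error is.

We obtain the following results.

- We prove an explicit formula for the mode errors, with a relative error bound that is uniform over modes and targets (Proposition 1). We assume neither Gaussian features nor concentration of quadratic forms.
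- The formula contains a new term that depends on how eigenfunctions multiply. We compute the largest factor by which it changes the Gaussian prediction, and show that it is negligible in the total (Proposition 3).
- For dot product kernels on $\mathbb S^{d-1}$, including the ridgeless NTK, the formula holds for $p\le e^{\alpha d}$ with any fixed $\alpha$. When $\log p=o(d)$, its relative error is at most $p^{-1/4+o(1)}$ (Proposition 4).
- On the sphere the Gaussian prediction is correct in every mode when $\log p=o(d)$ (Proposition 5), and this range is sharp. On the hypercube it already fails for a quadratic kernel with $p=2d$ (Section 4).

### 1.1 Related Work

The approximation used by BCP goes back to Sollich (1999). Later work found that error leaks between modes. Jacot et al. (2020) estimated the variance of each coefficient of the predictor, assuming Gaussian features. Canatar et al. (2021) and Simon et al. (2023) derived the same leakage non-rigorously. Their prediction, $E_k^{\rm G}$ in (3) below, is the closest earlier result to ours.

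For the total error, Ghorbani et al. (2021) and Xiao et al. (2022) obtained asymptotics on the sphere with $p$ polynomial in $d$. Cheng and Montanari (2024) proved relative error bounds for concentrated features, and Cheng (2026) extended them to spectral filters. Misiakiewicz and Saeed (2024) covered nonlinear kernels whose leading features have concentrated quadratic forms. On the sphere their relative error is $\tilde O(\sqrt{d^{l-1}/p}+\sqrt{p/d^{l+1}})$, where $l$ is the integer nearest to $\log p/\log d$. Our bound applies to each mode separately, and it is smaller once $p\ge d^{2+\epsilon}$. Their bound holds with high probability and their abstract theorem needs no symmetry. We study the average error, as BCP do, and we use symmetry.

A coefficient of the predictor is essentially one entry of a resolvent. Anisotropic local laws for dependent coordinates (Fan et al., 2026; Ma and Misiakiewicz, 2026) bound the fluctuations of such entries, whereas we need their exact variance. For independent coordinates, Bai et al. (2007) and Pan and Zhou (2008) computed that variance by a martingale decomposition.

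We use the same decomposition, written with partly resampled data as in Chatterjee (2008), together with a moment recursion in the manner of Stein's method. The entrywise square of a resolvent, which drives our correction, also appears in the resampling theory of Malzahn and Opper (2003) and in work on band matrices (Erdős et al., 2013).

## 2 Mode Errors of Kernel Regression

### 2.1 Notation and Problem Setup

Let a compact group act continuously and transitively on a compact metric space $\mathcal X$, with invariant probability measure $\mu$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(\mu)$. We assume that this space is the orthogonal sum of pairwise inequivalent irreducible invariant subspaces $\mathcal V_0,\mathcal V_1,\dots$, where $\mathcal V_0$ consists of the constants. We call these subspaces *modes*.

On the sphere, $\mathcal V_k$ is the space of spherical harmonics of degree $k$. On the hypercube, acting on itself, each parity function spans a mode. Tori and products of spheres also qualify.

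Let $P_k$ be the projection onto $\mathcal V_k$, let $N_k=\dim\mathcal V_k$, and let $N_kQ_k(x,y)$ be the kernel of $P_k$, so that $Q_k(x,x)=1$. By Schur's lemma, a bounded self-adjoint operator that commutes with the group is a scalar on each mode. A continuous, invariant, positive semidefinite kernel therefore has the form $K=\sum_k\lambda_kN_kQ_k$. Let $\mathcal H$ be its reproducing kernel Hilbert space.

The inputs $x_1,\dots,x_p$ are independent with law $\mu$, and $p\ge3$. The labels are $y_i=f^*(x_i)$ with $f^*\in L^2(\mu)$. For a ridge $\lambda\ge0$, the predictor and its mode errors are

$$\hat f(x)=\mathbf y^\top(\mathbf K+\lambda\mathbf I)^{-1}\mathbf k(x),\qquad E_k=\mathbb E\|P_k(f^*-\hat f)\|^2, \tag{1}$$

where $\mathbf K_{ij}=K(x_i,x_j)$ and $\mathbf k(x)_i=K(x,x_i)$. The total error is $E_g=\sum_kE_k$. Put $a_j=\|P_jf^*\|^2$. For a random target independent of the inputs, replace $a_j$ by its mean.

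Define $\kappa>0$, $\ell_k$, $\gamma$ and $R_j$ by

$$\frac\lambda\kappa+\sum_k\frac{N_k\lambda_k}{\kappa+p\lambda_k}=1,\quad \ell_k=\frac{p\lambda_k}{\kappa+p\lambda_k},\quad \gamma=\frac1p\sum_kN_k\ell_k^2,\quad R_j=(1-\ell_j)^2a_j. \tag{2}$$

In the notation of BCP, $\kappa=\lambda+t(p)$. Their prediction and the Gaussian prediction are

$$E_k^{\rm BCP}=\frac{R_k}{1-\gamma},\qquad E_k^{\rm G}=R_k+\frac{N_k\ell_k^2}{p}\sum_j\frac{R_j}{1-\gamma}. \tag{3}$$

The two have the same sum over $k$.

Our error bound involves two parameters. For the first, list the eigenvalues with multiplicity as $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$, and let $\omega=\lambda+K(x,x)>0$. We assume that, for some $A\ge1$ and $0\le\zeta\le10^{-3}$,

$$\lambda+\sum_{\rho>m}\lambda_{(\rho)}\ge\frac{\omega}{Am^\zeta}\quad\text{for all integers }m\ge1. \tag{4}$$

We set $L=2Ap^\zeta\log p$. If $\lambda>0$, then (4) always holds with $\zeta=0$ and $A=\omega/\lambda$. If $\lambda=0$, it asks for a heavy spectral tail. In both cases $\kappa$ exists and is unique.

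For the second parameter, introduce the equivalent kernel $\bar G=p^{-1}\sum_k\ell_kN_kQ_k$. It is the reproducing kernel of $\mathcal H$ under the norm $\|g\|_*^2=\kappa\|g\|_{\mathcal H}^2+p\|g\|^2$. Let

$$\delta^2=\frac1p+p\sup_{\|g\|_*\le1}\int g^4\,d\mu. \tag{5}$$

A function in this unit ball has $|g|\le1$ and $p\int g^2d\mu\le1$. So $\delta$ is small when no such function concentrates on a set of measure about $1/p$.

### 2.2 The Learning Curve of a Single Mode

The new term comes from the pointwise square of the equivalent kernel:

$$B\varphi(x)=p\int\bar G(x,y)^2\varphi(y)\,d\mu(y),\qquad b_m=p\int\bar G(x,y)^2Q_m(x,y)\,d\mu(y).$$

The number $b_m$ is the eigenvalue of $B$ on $\mathcal V_m$. The kernel of $B$ is nonnegative and positive semidefinite, with row integrals $\gamma$. Hence $0\le b_m\le b_0=\gamma$.

We also need the weights $\pi_{jk}^m=N_m\int Q_jQ_kQ_m(x,y)\,d\mu(y)$ in the expansion $Q_jQ_k=\sum_m\pi^m_{jk}Q_m$. They are nonnegative and sum to one over $m$. Define

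$$\psi(b)=\frac1{(1-b)^2}+\frac1{1-b}-2=\frac{b(3-2b)}{(1-b)^2},\qquad \Delta_{kj}=\sum_{m\ne0}\pi^m_{jk}\,\psi(b_m),$$

and

$$\hat E_k=R_k+\frac{N_k\ell_k^2}{p}\sum_j\Big(\frac1{1-\gamma}+\Delta_{kj}\Big)R_j. \tag{6}$$

**Proposition 1 (main result).** *There is an absolute constant $C$ with the following property. If (4) holds and $\eta:=L^C\sqrt\delta\le1$, then for every $f^*\in L^2(\mu)$ and every mode $k$,*

$$|E_k-\hat E_k|\le\eta\,\hat E_k.$$

The proof is in Sections 1–5 of the Supplementary Information (SI). We write the variance of a coefficient of $\hat f$ in terms of two training sets that share a fraction $q$ of their points. At a test point, the residuals of the two predictors have nearly Gaussian moments up to order four, with second moments governed by $(I-qB)^{-1}$. Integrating over $q$ gives (6).

The parameter $\delta$ can be bounded by a single integral.

**Proposition 2.** $\delta^2\le p^{-1}+\big(p\int\bar G(x,y)^4d\mu(y)\big)^{1/3}$.

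*Proof.* Let $\|g\|_*\le1$. The reproducing property and Young's inequality for integral operators give

$$\langle g,\varphi\rangle^2\le\iint\varphi(x)\bar G(x,y)\varphi(y)\,d\mu\,d\mu\le\|\bar G(x,\cdot)\|_{L^4(\mu)}\|\varphi\|^2_{L^{8/7}(\mu)}.$$

By duality, $\int g^8\le\int\bar G(x,\cdot)^4$. Now use $\int g^4\le(\int g^2)^{2/3}(\int g^8)^{1/3}$ and $\int g^2\le1/p$. ∎

### 2.3 When the Spectrum Is Enough

Let $b_*=\sup_{m\ne0}b_m$.

**Proposition 3.**

*(a) For every mode and target, $E_k^{\rm G}\le\hat E_k\le\big(1+(1-\gamma)\psi(b_*)\big)E_k^{\rm G}$. If $\lambda_0>0$, this factor cannot be lowered.*

*(b) Let $\epsilon=3\delta/(1-\gamma)$. For every target, $\sum_kE_k^{\rm BCP}\le\sum_k\hat E_k\le(1+\epsilon)\sum_kE_k^{\rm BCP}$.*

*(c) If $a_j$ is proportional to $N_j\lambda_j^2$, then $E_k^{\rm BCP}\le\hat E_k\le(1+\epsilon)E_k^{\rm BCP}$ for every $k$.*

*Proof.* We have $0\le\Delta_{kj}\le\psi(b_*)$, and $\Delta_{0j}=\psi(b_j)$ for $j\ne0$. Taking $k=0$ and $f^*\in\mathcal V_j$ proves (a).

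Fix $j$ and put $w_m=p^{-1}\sum_kN_k\ell_k^2\pi^m_{jk}$. Then $\sum_mw_m=\gamma\le1$. Also $w_m\le N_m/p$, because $N_k\pi^m_{jk}=N_m\pi^k_{jm}$. Since $\|\bar G(x,\cdot)\|_*\le1$, we have $\sum_mN_mb_m^2=p^2\int\bar G(x,\cdot)^4d\mu\le p\delta^2$. By Cauchy–Schwarz, $\sum_mw_mb_m\le\delta$. Hence

$$\frac1p\sum_kN_k\ell_k^2\Delta_{kj}\le\frac{3\delta}{(1-\gamma)^2}.$$

Summing (6) over $k$ gives (b). In (c), $R_j$ is proportional to $N_j\ell_j^2$. Since $\Delta_{kj}=\Delta_{jk}$, the same bound applies to the sum over $j$. ∎

By (b), $E_k^{\rm BCP}$ is the total error *caused by* the $k$th component of the target. In general this differs from the error *found in* mode $k$. The random teachers $\sum_i\pm K(\cdot,\bar x_i)$ used in Section 4.1 of BCP satisfy the condition in (c), which accounts for the mode-by-mode agreement observed there.

### 2.4 Label Noise and Multiple Outputs

Independent centered label noise of variance $\sigma^2$ affects $E_k$ only through $\sigma^2$. We may therefore model it as a target component $\sigma\xi$ on $\mathcal X\times\{\pm1\}$, where the kernel ignores the sign $\xi$. The operator $B$ vanishes on functions odd in $\xi$. So Proposition 1 holds with $N_k\ell_k^2\sigma^2/(p(1-\gamma))$ added to $\hat E_k$. For vector-valued targets it applies to each output separately.

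## 3 Dot Product Kernels on the Sphere and NTK

Now let $\mathcal X=\mathbb S^{d-1}$. Fix $A_0\ge1$ and $\beta>0$. We call a nonzero dot product kernel and a ridge *admissible* if one of the following holds:

1. $K(x,x)\le A_0\lambda$.
2. $\lambda\ge0$ is arbitrary, and $K(x,y)=\sum_ih_i(x^\top y)^i$ with $h_i\ge0$ and $\sum_{i\ge r}h_i\ge K(x,x)/(A_0r^\beta)$ for all $r\ge1$.

The kernel may depend on $d$ and $p$.

**Proposition 4.** *For every $\alpha>0$ there are $c>0$, $d_0$ and $p_0$, depending only on $\alpha,A_0,\beta$, such that*

$$|E_k-\hat E_k|\le p^{-c}\hat E_k$$

*for all $d\ge d_0$ and $p_0\le p\le e^{\alpha d}$, all admissible kernels and ridges, all targets and all $k$. Any $c<1/4$ is allowed if $\alpha$ is small enough.*

### 3.1 Frequency Dependence of Mode Errors

**Proposition 5.** *For every dot product kernel and $d\ge3$,*

$$b_*\le2\sqrt{\frac{\log p}d}+\frac1{\sqrt{d-1}}+\frac2p.$$

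*Consequently, if $d,p\to\infty$ with $\log p=o(d)$, then $E_k=(1+o(1))E_k^{\rm G}$ uniformly over admissible kernels and ridges, targets and modes.*

Both propositions are proved in SI Section 6. They change the rate at which an already learned mode improves. Fix an admissible power series with nonnegative coefficients and a ridge. Take $p\asymp d^l$ and a degree $k<l$ with $h_k>0$. Suppose that $\|f^*\|=1$ and that $\sum_{j>l}a_j$ is bounded below.

Then $N_k\lambda_k\ge(1-o(1))h_k$, so $R_k=O(d^{2(k-l)})$. Also $\ell_j\le p/N_j\to0$ for $j>l$, so $E_g$ is bounded below. Hence

$$E_k=(1+o(1))\frac{N_k}{p}E_g.$$

The error in a learned mode is therefore at least of order $d^{k-l}$, whereas the analysis of BCP gives $O(d^{2(k-l)})$.

### 3.2 The Neural Tangent Kernel

Let $t=x^\top y$, $\varrho_0(t)=\frac12+\frac1\pi\arcsin t$ and $\varrho_1(t)=\frac1\pi+\int_0^t\varrho_0$. The NTK of a fully connected ReLU network without biases (Jacot et al., 2018) is given by $K^{(1)}=\Sigma^{(1)}=t$ and

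$$\Sigma^{(l)}=\varrho_1(\Sigma^{(l-1)}),\qquad K^{(l)}=\Sigma^{(l)}+K^{(l-1)}\varrho_0(\Sigma^{(l-1)}).$$

All Taylor coefficients are nonnegative. For $l\ge2$, those of $K^{(l)}$ dominate those of $2^{2-l}\pi^{-1}t\arcsin t$, which are of order $i^{-3/2}$ for even $i$. At each fixed depth $l\ge2$ the NTK is therefore admissible with $\beta=1/2$ for every ridge, including $\lambda=0$.

## 4 Examples

### 4.1 A Quadratic Kernel on the Hypercube

On $\{\pm1\}^{d+1}$, with coordinates $z_0,\dots,z_d$, take

$$K(z,z')=\frac{1+z_0z_0'}{2d}\sum_{i=1}^dz_iz_i',\qquad p=2d,\qquad\lambda=\frac{\kappa^2}{1+\kappa},$$

for a fixed $\kappa>0$. This $\kappa$ solves (2), with $\bar G=K/(1+\kappa)$ and $\gamma=(1+\kappa)^{-2}$. Since $p\int\bar G^4d\mu\le3/d$, Proposition 2 gives $\eta\to0$ as $d\to\infty$.

The kernel vanishes unless $z_0=z_0'$, so $z_0$ is an eigenfunction of $B$ with eigenvalue $\gamma$. Take the target $z_1$, and let $k$ be the mode spanned by $z_0z_1$. Their product is $z_0$, so

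$$\lim_{d\to\infty}\frac{E_k}{E_k^{\rm G}}=1+\frac{\gamma(3-2\gamma)}{1-\gamma}.$$

This equals $11/6$ at $\lambda=1/2$ and diverges as $\lambda\to0$. Meanwhile $E_k^{\rm BCP}=0$, and both formulas in (3) give the correct total error.

### 4.2 Exponentially Many Samples on the Sphere

Fix $\alpha>0$. Let $r=\lceil\theta d\rceil$, $p=\sum_{k\le r}N_k$, $K=p^{-1}\sum_{k\le r}N_kQ_k$ and $\lambda=1/2$. For small $\theta>0$ and large $d$ we have $p\le\binom{d+r}r\le e^{\alpha d}$. Here $\kappa=1$, $\bar G=K/2$ and $\gamma=1/4$.

The recurrence $(2k+d-2)\,tQ_k=(k+d-2)Q_{k+1}+kQ_{k-1}$ gives

$$b_1=\frac1{2p}\sum_{k=1}^r\frac{kN_k}{2k+d-2}\ge\frac{r}{8(r+d)},$$

because the degrees $k\ge r/2$ supply at least half of $p$. For a linear target, Proposition 4 and $\psi(b)\ge3b$ give

$$\liminf_{d\to\infty}\frac{E_0}{E_0^{\rm G}}\ge1+\frac{9\theta}{32(1+\theta)}.$$

So the conclusion of Proposition 5 does not extend to $p\le e^{\alpha d}$ for any $\alpha>0$.

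## 5 Conclusion

We computed the average error of kernel regression in each mode, with uniform relative accuracy. Under our hypotheses the eigenvalues and the target power determine the total error, but its distribution over modes also depends on products of eigenfunctions. The result is limited to invariant kernels and to averages over the training set. We do not claim that the error bound $L^C\sqrt\delta$ is optimal.

## References

- Bai, Z., Miao, B., Pan, G. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.* 35.
- Beckner, W. (1993). Sharp Sobolev inequalities on the sphere and the Moser–Trudinger inequality. *Ann. Math.* 138.
- Bergh, J., Löfström, J. (1976). *Interpolation Spaces*. Springer.
- Bordelon, B., Canatar, A., Pehlevan, C. (2020). Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*.
- Burkholder, D. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1.
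- Canatar, A., Bordelon, B., Pehlevan, C. (2021). Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. *Nat. Commun.* 12.
- Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* 36.
- Cheng, C. (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.
- Cheng, C., Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* 52.
- Erdős, L., Knowles, A., Yau, H.-T., Yin, J. (2013). Delocalization and diffusion profile for random band matrices. *Comm. Math. Phys.* 323.
- Fan, Z., Ma, R., Paquette, E., Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
- Ghorbani, B., Mei, S., Misiakiewicz, T., Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- Hsu, D., Kakade, S., Zhang, T. (2011). Dimension-free tail inequalities for sums of random matrices. arXiv:1104.1672.
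- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- Jacot, A., Şimşek, B., Spadaro, F., Hongler, C., Gabriel, F. (2020). Kernel alignment risk estimator: risk prediction from training data. *NeurIPS*.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Lieb, E. (1983). Sharp constants in the Hardy–Littlewood–Sobolev and related inequalities. *Ann. Math.* 118.
- Ma, R., Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
- Malzahn, D., Opper, M. (2003). An approximate analytical approach to resampling averages. *JMLR* 4.
- Misiakiewicz, T., Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
- Pan, G., Zhou, W. (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. *Ann. Appl. Probab.* 18.
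- Simon, J., Dickens, M., Karkada, D., DeWeese, M. (2023). The eigenlearning framework. *TMLR*.
- Sollich, P. (1999). Learning curves for Gaussian processes. *NeurIPS* 11.
- Xiao, L., Hu, H., Misiakiewicz, T., Lu, Y., Pennington, J. (2022). Precise learning curves and higher-order scaling limits for dot product kernel regression. *NeurIPS*.

# Supplementary Information

## SI 1 Background and A Priori Bounds

Scaling $K$ and $\lambda$ together changes nothing in Proposition 1, so we take $\kappa=1$.

In SI Sections 1–5, $x\lesssim y$ and $x=O(y)$ mean $|x|\le L^{C'}y$, where $C'$ is absolute and independent of $C$. Recall that $L\ge2$ and $1/p\le\delta^2$. By taking $C$ large we may assume that $p$ is large, that $L^{10}\le p$, and that each $O(\delta^{1/8})$ term below is at most $1/2$. Every training set has at most $p$ points, and at least $p$ minus an absolute constant.

Since $\sum_kN_k\ell_k\le p$, at most $2p$ eigenvalues have $\ell>1/2$. By (2) and (4),

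$$1\ge1-\gamma=\lambda+\sum_kN_k\lambda_k(1-\ell_k)^2\ge\frac{\omega}{4A(2p)^\zeta}. \tag{S1}$$

Also $\omega\ge\kappa=1$. Thus $\omega\lesssim1$ and $(1-\gamma)^{-1}\lesssim1$.

Let $\nu=p\mu$. We write $|\cdot|_q$ for the $L^q(\nu)$ norm, and $G[\varphi]=\int G(\cdot,y)\varphi(y)\,d\nu(y)$ for any kernel $G$.

### SI 1.1 The Posterior Kernel

For a training set $S$, let $T_Sf=f-\hat f$ be the residual of the target $f$, and put

$$G_S(x,y)=K(x,y)-\mathbf k(x)^\top(\mathbf K+\lambda\mathbf I)^{-1}\mathbf k(y),\qquad s_S(x)=\lambda+G_S(x,x),\qquad W_S=1/s_S.$$

For $f\in\mathcal V_j$ we have $G_S[f]=p\lambda_jT_Sf$. A superscript $-i$ means that $x_i$ is deleted from every training set containing it. Block inversion gives

$$\begin{aligned}G_{S\cup w}(x,y)-G_S(x,y)&=-G_S(x,w)G_S(w,y)W_S(w),\\ T_{S\cup w}f-T_Sf&=-G_S(\cdot,w)\,(W_S\,T_Sf)(w),\end{aligned} \tag{S2}$$

$$T_Sf=f-\sum_{i\in S}K(\cdot,x_i)\,(W_S^{-i}\,T_S^{-i}f)(x_i). \tag{S3}$$

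**Lemma 1.** *Let $w\sim\mu$ be independent of $S$, and let $Z=\|(\mathbf K_{S\cup w}+\lambda\mathbf I)^{-1}\|_{\rm op}$. Then $\mathbb EZ^{200}\le p^{C_1}$ for an absolute $C_1$. For each fixed integer $D\ge1$, with constants depending on $D$, the following hold outside an event of probability $p^{-D}$. First, $W_S(w)\le Z\lesssim1$. Second,*

$$\|g\|_*^2\lesssim\|g\|_{\mathcal H}^2+\sum_{i\in S}g(x_i)^2\quad\text{for all }g\in\mathcal H. \tag{S4}$$

*Third, for $G=G_S$ and all $x,y,\varphi$,*

$$|G(x,y)|+|G(x,\cdot)|_2\lesssim1,\quad|G(x,\cdot)|_4\lesssim\sqrt\delta,\quad|G[\varphi]|_2\lesssim|\varphi|_2,\quad|G[\varphi]|_4\lesssim\sqrt\delta\,|\varphi|_2. \tag{S5}$$

*The bounds (S5) also hold for $G=\bar G$.*

*Proof.* Let $K_m$ be the part of $K$ with eigenvalues at most $\omega/m$. It contains every $\lambda_{(\rho)}$ with $\rho>m$, so $\lambda+K_m(x,x)\ge\omega/(Am^\zeta)$. Moreover $\iint K_m^2\,d\mu\,d\mu\le\omega^2/m$, and $K-K_m$ is positive semidefinite. Apply Markov's inequality to the squared Frobenius norm of the off-diagonal part of the Gram matrix of $K_m$. This gives

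$$\mathbb P(Z>2Am^\zeta)\le4(p+1)^2A^2m^{2\zeta-1}.$$

Summing over dyadic $m$ gives the moment bound, and $m=p^{2D+12}$ gives $Z\lesssim1$. The number $W_S(w)$ is a diagonal entry of the inverse, so it is at most $Z$.

For (S4) we use Theorem 4 of Hsu et al. (2011). Let $Y_i$ be independent, centered and self-adjoint, with $\lambda_{\max}(Y_i)\le b$. Suppose $\sum_i\mathbb EY_i^2$ has norm at most $\sigma^2$ and trace at most $\sigma^2r$. Then

$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_iY_i\big)>\sqrt{2\sigma^2t}+bt/3\Big)\le rt/(e^t-t-1).$$

This extends to Hilbert spaces by finite-dimensional compression.

Work in $\mathcal H$, with $k_x=K(\cdot,x)$ and $n=|S|$. Let $\Sigma=n\,\mathbb E\,k_x\otimes k_x$ and $\hat\Sigma=\sum_ik_{x_i}\otimes k_{x_i}$. Take $t=(D+3)\log p$, $M=16\omega t$ and

$$Y_i=(\Sigma+M)^{-1/2}(\Sigma/n-k_{x_i}\otimes k_{x_i})(\Sigma+M)^{-1/2}.$$

The hypotheses hold with $b=\sigma^2=\omega/M$ and $r=n$. With the required probability, $\Sigma-\hat\Sigma\preceq(\Sigma+M)/2$. Hence $\Sigma\preceq2\hat\Sigma+M$, which gives (S4).

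On $\mathcal H$, $T_S=\lambda(\hat\Sigma+\lambda)^{-1}$. At $\lambda=0$ this means the projection onto $\ker\hat\Sigma$. In both cases $T_S^2+T_S\hat\Sigma T_S\preceq(1+\lambda)T_S$. So (S4) gives $\|T_Sh\|_*^2\lesssim\langle h,T_Sh\rangle_{\mathcal H}$.

Taking $h=k_x$ gives $\|G_S(x,\cdot)\|_*\lesssim1$. Taking $h=K[\varphi]$ gives $\|G_S[\varphi]\|_*^2\lesssim|\varphi|_2\,|G_S[\varphi]|_2$. Now (S5) follows from $|g|_2\le\|g\|_*$, $|g|_4\le\sqrt\delta\|g\|_*$ and $|G_S|\le\omega$. For $\bar G$ we have $\|\bar G(x,\cdot)\|_*\le1$ and $\|\bar G[\varphi]\|_*\le|\varphi|_2$ directly. ∎

We write $G^{(r)}$ for any pointwise product of $r$ kernels, each equal to $\bar G$ or to some $G_S$. For $r\ge2$, (S5) shows that $|G^{(r)}(x,\cdot)|_1\lesssim1$ and $|G^{(r)}(x,\cdot)|_2\lesssim\delta$. By Schur's test, the operator with kernel $|G^{(r)}|$ then has norm $O(1)$ on $L^2$. For $r\ge3$ we have $|G^{(r)}(x,\cdot)|_1\lesssim\delta$.

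### SI 1.2 Residual Fields

Fix two modes $j$ and $k$. Let $u\in\mathcal V_j$ and $v\in\mathcal V_k$ be independent centered Gaussian functions with covariances $Q_j$ and $Q_k$, independent of all points. Define

$$U_S=(1+p\lambda_j)T_Su,\qquad V_S=(1+p\lambda_k)T_Sv.$$

A *field* $X$ is any $U_S$ or $V_S$, and its *source* $\bar X$ is $u$ or $v$ respectively. Thus $X=T_S\bar X+G_S[\bar X]$.

Free points $x,y,w,w'$ are independent with law $\mu$, and functions without an argument are evaluated at $x$. The expectation $\mathbb E$ and the norms $\|\cdot\|_q$ refer to all the randomness. The expectation $\mathbb E'$ keeps $u$, $v$ and $x$ fixed.

We use two facts throughout.

*Gaussian polynomials.* Each quantity $\mathbb E'[\cdots]$ below is a polynomial of degree at most four in $(u,v)$, and by invariance its law does not depend on $x$. The $L^1$ and $L^q$ norms of such a polynomial are comparable, with constants depending only on $q$ (Janson, 1997, Chapter 5).

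*Exceptional events.* We always have $|G_S|\le\omega\le p$, $W_S(w)\le Z$ and

$$|X(x)|\le p^2(1+Z)\Big(\|\bar X\|+|\bar X(x)|+\sum_{i\in S}|\bar X(x_i)|\Big).$$

Regard integration variables as further independent points. After Jensen's inequality, each integrand that we estimate is bounded by a polynomial in these quantities, of degree less than $100$ in the variables $Z$. Its $L^2$ norm is therefore at most $p^{C_2}$, with $C_2$ absolute and independent of $D$. Fix $D\ge2C_2+202$. By Cauchy–Schwarz, the exceptional events contribute at most $p^{-100}$ to each expectation. This is smaller than every bound we claim, so inside expectations we use Lemma 1 as if it held surely.

### SI 1.3 Martingale Formulas

Let $F$ be built from training sets drawn from a pool of at most $2p$ independent points. Define $D_w^iF=F|_{x_i=w}-F^{-i}$. Let $\mathbb E_i$ condition on $u,v,x,x_1,\dots,x_i$. Since $F^{-i}$ does not depend on $x_i$, the martingale differences of $F$ are $d_i=(\mathbb E_i-\mathbb E_{i-1})D^i_{x_i}F$.

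For $q\ge2$, Rosenthal's inequality for martingales (Burkholder, 1973) bounds $\|\sum d_i\|_q$ by a constant $C_q$ times $\|\sum\mathbb E_{i-1}d_i^2\|_{q/2}^{1/2}+(\sum\|d_i\|_q^q)^{1/q}$. With Jensen's inequality this gives, for $q\in\{2,4,8\}$,

$$\|F-\mathbb E'F\|_q\lesssim\max_i\Big\|\int(D^i_wF)^2d\nu(w)\Big\|_{q/2}^{1/2}+\max_i\Big(\mathbb E\int|D_w^iF|^qd\nu(w)\Big)^{1/q}. \tag{S6}$$

Orthogonality of martingale differences gives

$$\operatorname{Cov}'(F,\Phi)=\sum_i\mathbb E'\big[D^i_wF\,(D_w^i\Phi_i-D^i_{w'}\Phi_i)\big], \tag{S7}$$

where $\Phi_i$ is $\Phi$ with $x_{i+1},x_{i+2},\dots$ replaced by independent copies.

## SI 2 The Mean Predictor

**Lemma 2.** *We have $\|W_S-1\|_4\lesssim\sqrt\delta$ and $|\mathbb E'G_S(x,\cdot)-\bar G(x,\cdot)|_2\lesssim\delta$. Every field satisfies $\mathbb E'X=(1+O(\delta))\bar X$, with a deterministic factor.*

*Proof.* Let $n=|S|$. By invariance, $\bar s_n=\mathbb E's_S(x)$ is a constant, and $1/\bar s_n\lesssim1$ by Lemma 1. From (S2), (S5) and (S6),

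$$\|s_S-\bar s_n\|_2\lesssim\delta,\qquad0\le\bar s_{n-1}-\bar s_n\lesssim1/p.$$

Hence $\|W-1/\bar s_n\|_2\lesssim\delta$ for training sets of size $n$ or $n-1$.

We have $\mathbb E'T_Su=\tau_{j,n}u$ for a scalar $\tau_{j,n}$. If $\lambda_j>0$, this is Schur's lemma applied to the mean of $G_S$. If $\lambda_j=0$, the mean predictor lies in $\mathcal V_j$ by equivariance and is also orthogonal to $\mathcal V_j$, so $\tau_{j,n}=1$.

Apply (S3) to $u$, take the inner product with $u$, and average. With $W$ and $G$ built from $n-1$ points,

$$\tau_{j,n}=1-\frac np\,\mathbb E\big[u\,W\,G[u]\big]=1-\frac{p\lambda_j\tau_{j,n-1}}{\bar s_n}+O(\delta).$$

Here we used $\|G[u]\|_2\lesssim1$ and the independence of $u$ and $W$. By (S2),

$$p\lambda_j(\tau_{j,n-1}-\tau_{j,n})=p^{-1}\mathbb E\big[W\,G[u]^2\big]\lesssim1/p.$$

Writing $\bar s=\bar s_n$, we conclude that $\tau_{j,n}=(1+O(\delta))\,\bar s/(\bar s+p\lambda_j)$, uniformly in $j$.

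The mean of $G_S$ is $\sum_j\lambda_j\tau_{j,n}N_jQ_j$, so $\bar s=\lambda+\sum_jN_j\lambda_j\tau_{j,n}$. Divide by $\bar s$ and subtract (2):

$$(1-\bar s)\Big(\frac\lambda{\bar s}+\sum_j\frac{N_j\lambda_j}{(\bar s+p\lambda_j)(1+p\lambda_j)}\Big)=O(\delta).$$

By (S1), the second factor is at least $(1-\gamma)/\max(1,\bar s)$, and $\bar s\le\omega$. Thus $\bar s=1+O(\delta)$, and $(1+p\lambda_j)\tau_{j,n}=1+O(\delta)$. This proves the claim about fields. It also gives $|\mathbb E'G_S(x,\cdot)-\bar G(x,\cdot)|_2^2\lesssim\delta^2\gamma$. Finally, $\|W_S-1\|_2\lesssim\delta$ and $W_S\lesssim1$ give the $L^4$ bound. ∎

## SI 3 Moments of the Residual Fields

Let each of $G_1,G_2$ be $\bar G$ or a posterior kernel, and let $X_1,X_2$ be fields. Their training sets may overlap arbitrarily within the pool. Define

$$\Gamma(x)=\int G_1(x,y)G_2(x,y)X_1(y)X_2(y)\,d\nu(y). \tag{S8}$$

**Lemma 3.** *Let $M=1+\max_{l,i}\|X_l^{-i}\|_8$. Then*

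$$\|\Gamma-\mathbb E'\Gamma\|_2\lesssim\delta^{1/2}M^2,\qquad\|\Gamma-\mathbb E'\Gamma\|_4\lesssim\delta^{1/4}M^2.$$

*Proof.* Expand $D_w^i\Gamma$ using (S2), and drop the superscripts $-i$. There are at most $15$ terms. Consider one in which $r$ kernels and $t$ fields are replaced by their increments, where $r+t\ge1$. Up to a sign and factors $W(w)\lesssim1$, it equals

$$I(x,w)=G^{(r)}(x,w)\,X^{(t)}(w)\int G^{(2-r)}(x,y)\,G^{(r+t)}(w,y)\,X^{(2-t)}(y)\,d\nu(y).$$

Here $X^{(t)}$ is the product of $t$ of the two fields and $X^{(2-t)}$ is the product of the rest. Fix kernels satisfying (S5), and view $I$ as a bilinear map of two arbitrary functions $X_1,X_2$. We bound it at two endpoints.

*First endpoint.* Let $|X_1|_4=|X_2|_4=1$. We claim that

$$\iint I^2\,d\nu\,d\nu\lesssim\delta. \tag{S9}$$

Suppose $r\ge1$. Let $G$ be one of the factors of $G^{(r+t)}$, and put

$$J(w)=X^{(t)}(w)^2\int G(w,y)^2X^{(2-t)}(y)^2\,d\nu(y).$$

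The inequality $2a^2b^2\le a^4+b^4$ and (S5) give $\int J\,d\nu\lesssim1$. In both of the following cases, $\int I^2d\nu(x)\lesssim\delta^2J(w)$.

- If $r=2$, apply Cauchy–Schwarz in $y$ and use $|G^{(2)}(\cdot,w)|_2\lesssim\delta$.
- If $r=1$, apply Hölder's inequality in $x$ and use the two $L^4$ bounds in (S5).

If $(r,t)=(0,2)$, then $I(\cdot,w)=X_1(w)X_2(w)\,G^{(2)}[G^{(2)}(w,\cdot)]$. Its $L^2(\nu)$ norm is $O(\delta|X_1(w)X_2(w)|)$, which suffices.

If $(r,t)=(0,1)$, then up to relabeling $I$ is the kernel of the operator $G^{(2)}X_2GX_1$, where the $X_l$ act by multiplication. We argue as in the Kato–Seiler–Simon inequality. For a symmetric kernel $H$, the Schatten 4-norm satisfies

$$\|HX\|_{S_4}^4=\iint X(y)^2\,H[H(y,\cdot)](y')^2\,X(y')^2\,d\nu\,d\nu\le|X|_4^4\,\sup_y\big|H[H(y,\cdot)]\big|_2^2.$$

So $\|G^{(2)}X_2\|_{S_4}\lesssim\sqrt\delta$ and $\|GX_1\|_{S_4}\lesssim1$. By Hölder's inequality for Schatten norms, their product bounds the Hilbert–Schmidt norm of $I$. This proves (S9).

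*Second endpoint.* Let $|X_1|_\infty=|X_2|_\infty=1$. The integral in $I$ contains at least two kernels, so $|I(x,w)|\lesssim1$ by Cauchy–Schwarz. We also have $|I(x,\cdot)|_2\lesssim1$. For $r\ge1$ this follows from the factor $G^{(r)}(x,w)$. For $r=0$ the integral is $G^{(t)}[G^{(2)}(x,\cdot)X^{(2-t)}](w)$, and $G^{(t)}$ is bounded on $L^2(\nu)$.

*Interpolation.* We use the bilinear Riesz–Thorin theorem for mixed norms (Bergh and Löfström, 1976, Sections 4.4 and 5.1). If a bilinear map is bounded for two sets of exponents, it is bounded when their reciprocals are averaged. The new bound is the geometric mean of the two old ones, up to an absolute factor for real scalars. Interpolating (S9) with each of the two bounds at the second endpoint gives

$$\int\Big(\int I^2d\nu(w)\Big)^2d\nu(x)+\iint I^4\,d\nu\,d\nu\lesssim\delta\,|X_1|_8^4\,|X_2|_8^4. \tag{S10}$$

Finally, divide the homogeneous form of (S9), and (S10), by $p$. This turns $d\nu(x)$ into $d\mu(x)$. Take expectations, using Cauchy–Schwarz and $\mathbb E|X|_q^q=p\|X\|_q^q$. The right sides are then at most $\delta M^4$ and $\delta M^8$. Apply (S6) with $q=2$ and $q=4$. ∎

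**Lemma 4.** *Every field satisfies $\|X\|_8\lesssim1$ and $\|X-X^{-i}\|_8\lesssim\sqrt\delta$.*

*Proof.* The predictor fitted to labels $\mathbf y$ has $\|\hat f\|_{\mathcal H}^2\le Z\sum y_i^2$ and $\sum\hat f(x_i)^2\le\sum y_i^2$. By (S4), $p\|\hat f\|^2\lesssim\sum y_i^2$. Since $X=T_S\bar X+G_S[\bar X]$, we get $\|X\|_2\lesssim1$.

Let $M_n=1+\|X\|_8$ when $X$ is built from $n$ points. It is finite by SI 1.2. By (S2) and (S5),

$$\mathbb E\int|D_w^iX|^8d\nu(w)\lesssim\delta^2M_{n-1}^8,\qquad\|X-X^{-i}\|_8\lesssim(\delta^2/p)^{1/8}M_{n-1}\le\sqrt\delta\,M_{n-1}. \tag{S11}$$

In particular $M_{n-1}\le2M_n$, and likewise $M_{n-2}\le4M_n$.

Next, $\int(D_w^iX)^2d\nu(w)\lesssim\Gamma$, where $\Gamma$ is (S8) with $G_1=G_2=G_S^{-i}$ and $X_1=X_2=X^{-i}$. We have $\Gamma\ge0$, and $\mathbb E\Gamma\lesssim1$ by the $L^2$ bound. As $\mathbb E'\Gamma$ is a Gaussian polynomial, $\|\mathbb E'\Gamma\|_4\lesssim1$. Lemma 3 then gives $\|\Gamma\|_4\lesssim1+\delta^{1/4}M_{n-2}^2$.

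Now (S6) with $q=8$, together with Lemma 2, yields $M_n\lesssim1+\delta^{1/8}M_n$. Absorbing the last term gives $M_n\lesssim1$. The second claim follows from (S11). ∎

## SI 4 Gaussian Moments at a Test Point

**Lemma 5.** *If $G_1=\bar G$ and $G_2=G_S$ in (S8), then $\|\mathbb E'\Gamma-B\,\mathbb E'[X_1X_2]\|_1\lesssim\delta$.*

*Proof.* Let $\Phi=X_1X_2$. With $y$ held fixed inside $\mathbb E'$, the difference equals

$$\int\bar G(x,y)\,(\mathbb E'G_S-\bar G)(x,y)\,\mathbb E'\Phi(y)\,d\nu(y)+\int\bar G(x,y)\operatorname{Cov}'\big(G_S(x,y),\Phi(y)\big)\,d\nu(y).$$

By Lemma 2, the symmetric kernel in the first integral has absolute row integrals $O(\delta)$. So the first integral is $O(\delta)$ in $L^1$.

By (S7) and (S2), the second integral is a sum over $i\in S$ of the terms

$$-\mathbb E'\Big[G_S^{-i}(x,w)\,W_S^{-i}(w)\,\bar G\big[G_S^{-i}(w,\cdot)\,\Xi\big](x)\Big],\qquad\Xi=D^i_w\Phi_i-D^i_{w'}\Phi_i.$$

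We have $\|G_S^{-i}(x,w)\|_2\lesssim p^{-1/2}$, and $\bar G[\cdot]$ is a contraction on $L^2(\mu)$. So each term has $L^1$ norm $\lesssim p^{-1/2}\|G_S^{-i}(w,y)\Xi(y)\|_2$.

By (S2), $|D^i_w\Phi_i(y)|$ is bounded, up to a factor $O(1)$, by a sum of products of one kernel $|G(y,w)|$ and two fields evaluated at $y$ or $w$. Bound each product of four fields by the sum of their fourth powers, and integrate the kernels over the remaining variables. By (S5) and Lemma 4,

$$\|G_S^{-i}(w,y)D_w^i\Phi_i(y)\|_2^2\lesssim\delta^2/p,\qquad\|G_S^{-i}(w,y)D^i_{w'}\Phi_i(y)\|_2^2\lesssim p^{-2}\le\delta^2/p.$$

Each of the at most $p$ terms is therefore $O(\delta/p)$. ∎

For $0\le q\le1$, let $\Theta_q=(I-qB)^{-1}$. On every $L^r(\mu)$ it has norm at most $(1-\gamma)^{-1}\lesssim1$, and $\Theta_1-\Theta_q$ has norm $O(1-q)$. For two fields $X,Y$, let $p\,q_{XY}$ be the number of training points they share, and put

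$$c_{XY}=\Theta_{q_{XY}}(\bar X\bar Y).$$

**Lemma 6.** *With errors measured in $\|\cdot\|_1$,*

$$\mathbb E'[XY]=c_{XY}+O(\sqrt\delta), \tag{S12}$$

$$\mathbb E'[X_1X_2X_3X_4]=c_{X_1X_2}c_{X_3X_4}+c_{X_1X_3}c_{X_2X_4}+c_{X_1X_4}c_{X_2X_3}-2\bar X_1\bar X_2\bar X_3\bar X_4+O(\sqrt\delta). \tag{S13}$$

*Proof.* Let $\Psi=\prod_lY_l$ be a product of at most three fields, and let $\Psi_l$ be the product with $Y_l$ omitted. We first show that

$$\mathbb E'[(X-\bar X)\Psi]=\sum_lq_{XY_l}\,\big(B\,\mathbb E'[XY_l]\big)\,\mathbb E'\Psi_l+O(\sqrt\delta). \tag{S14}$$

Let $S$ be the training set of $X$, and write $W=W_S$. The operator $I-\bar G[\cdot]$ multiplies $\mathcal V_m$ by $(1+p\lambda_m)^{-1}$. Applying it to (S3) gives

$$X-\bar X=\bar G[X]-\sum_{i\in S}\bar G(\cdot,x_i)\,(X^{-i}W^{-i})(x_i).$$

Multiply by $\Psi$. In the $i$th term, write $\Psi=\Psi^{-i}+D^i_{x_i}\Psi$ and integrate over $x_i$. The left side of (S14) becomes

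$$\begin{aligned}&\mathbb E'\big[\bar G[X]\Psi\big]-\frac1p\sum_{i\in S}\mathbb E'\big[\bar G[X^{-i}W^{-i}]\Psi^{-i}\big]\\&\qquad-\frac1p\sum_{i\in S}\mathbb E'\int\bar G(x,w)\,(X^{-i}W^{-i})(w)\,D_w^i\Psi\,d\nu(w).\end{aligned} \tag{S15}$$

By Lemmas 2 and 4, both $\|X-X^{-i}W^{-i}\|_2$ and $\|\Psi-\Psi^{-i}\|_2$ are $O(\sqrt\delta)$, and $\|\Psi\|_2\lesssim1$. Also $|S|/p=1-O(1/p)$. So the first line of (S15) is $O(\sqrt\delta)$.

In the second line, expand $D^i_w\Psi$ using (S2). A term with two or more increments contains a kernel $G^{(r)}(x,w)$ with $r\ge3$, and at most four fields evaluated at $x$ or $w$. It is $O(\delta)$ in $L^1$.

A term with one increment occurs for each $l$ such that $x_i$ belongs to the training set of $Y_l$. Let $G_l$ and $W_l$ correspond to that set. The contribution of this term is $1/p$ times

$$\mathbb E'\Big[\Psi_l^{-i}\int\bar G(x,w)\,G_l^{-i}(x,w)\,(XY_lWW_l)^{-i}(w)\,d\nu(w)\Big].$$

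We simplify it in four steps, each with error $O(\sqrt\delta)$.

1. Drop the factor $(WW_l)^{-i}$. This uses Schur's test and $\|XY_l(WW_l-1)\|_2\le\|X\|_8\|Y_l\|_8\|WW_l-1\|_4\lesssim\sqrt\delta$, applied with $x_i$ deleted.
2. Replace the integral, which now has the form (S8), by its mean $\mathbb E'\Gamma$. This uses Lemma 3 and Cauchy–Schwarz.
3. Replace $\mathbb E'\Gamma$ by $B\,\mathbb E'[X^{-i}Y_l^{-i}]$. This uses Lemma 5 and the equivalence of norms for Gaussian polynomials.
4. Restore $x_i$, using Lemma 4.

There are $p\,q_{XY_l}$ such indices $i$, so (S14) follows.

Take $\Psi=Y$ in (S14) and use Lemma 2. This gives $(I-q_{XY}B)\,\mathbb E'[XY]=\bar X\bar Y+O(\sqrt\delta)$, which implies (S12). Since $q_{XY}Bc_{XY}=c_{XY}-\bar X\bar Y$, we can rewrite (S14) as

$$\mathbb E'[X\Psi]=\bar X\,\mathbb E'\Psi+\sum_l(c_{XY_l}-\bar X\bar Y_l)\,\mathbb E'\Psi_l+O(\sqrt\delta).$$

This is the recursion for the moments of Gaussian variables with means $\bar X$ and second moments $c_{XY}$. Applying it to three fields and then to four gives (S13). All errors and coefficients are Gaussian polynomials, so Hölder's inequality controls their products. ∎

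## SI 5 Derivation of the Mode Errors

*Proof of Proposition 1.* Let $|S|=p$. The quadratic form $f\mapsto\mathbb E\|P_kT_Sf\|^2$ is invariant. It is bounded on $L^2(\mu)$, because invariance gives $\mathbb E[Z^2f(x_i)^2]=\mathbb EZ^2\,\|f\|^2$. By Schur's lemma,

$$E_k=\sum_je_{kj}a_j,\qquad e_{kj}=\mathbb E\|P_kT_Su\|^2=(1-\ell_j)^2N_k\,\mathbb EF^2,\qquad F=\langle v,U_S\rangle. \tag{S16}$$

By Lemma 2,

$$N_k\,\mathbb E(\mathbb E'F)^2=(1+O(\delta))\mathbf 1_{j=k}. \tag{S17}$$

It remains to compute the variance of $F$. Since $G_S[v]=\ell_kV_S$ for every training set, (S2) gives

$$D^i_wF=-\frac{\ell_k}p\,(U_SV_SW_S)^{-i}(w).$$

Insert this in (S7). We may drop the factors $W$, because $\|UV(W-1)\|_2\lesssim\sqrt\delta$. We obtain

$$\mathbb E\operatorname{Var}'F=\frac{\ell_k^2}{p^2}\sum_{i=1}^p\Big(\mathbb E[U_1V_1U_2V_2]-\mathbb E\big[\langle U_1,V_1\rangle\langle U_2,V_2\rangle\big]+O(\sqrt\delta)\Big). \tag{S18}$$

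In the $i$th term, the subscripts denote two training sets of size $p-1$ that share $i-1$ points. Put $q=(i-1)/p$.

*The first expectation.* By (S13),

$$\mathbb E'[U_1V_1U_2V_2]=(\Theta_1(uv))^2+\Theta_q(u^2)\,\Theta_q(v^2)+(\Theta_q(uv))^2-2u^2v^2+O(\sqrt\delta).$$

The function $uv$ has covariance $Q_jQ_k$, so $\mathbb E\|P_m(uv)\|^2=\pi^m_{jk}$. The functions $u^2$ and $v^2$ are independent, and each has mean identically one. Hence

$$\mathbb E[U_1V_1U_2V_2]=\sum_m\frac{\pi_{jk}^m}{(1-b_m)^2}+\frac1{(1-q\gamma)^2}+\sum_m\frac{\pi^m_{jk}}{(1-qb_m)^2}-2+O(\sqrt\delta). \tag{S19}$$

*The second expectation.* By (S2), with $x_i$ deleted on the right,

$$D_w^i\langle U,V\rangle=\frac1p\Big(W^2UV\,|G(w,\cdot)|_2^2-WU\,G[V]-WV\,G[U]\Big)(w).$$

By (S5), $\|G[V]\|_4^4\lesssim\delta^2p^{-1}\mathbb E|V|_2^4\lesssim\delta^2p$, and the same holds for $G[U]$. So (S6) gives

$$\mathbb E\operatorname{Var}'\langle U,V\rangle\lesssim p^{-1}(1+\delta\sqrt p)\lesssim\delta^2.$$

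We may therefore replace each inner product by its mean $\mathbb E'$. By (S12), this mean is $\langle u,v\rangle/(1-\gamma)+O(\sqrt\delta)$. Thus

$$\mathbb E\big[\langle U_1,V_1\rangle\langle U_2,V_2\rangle\big]=\frac{\pi^0_{jk}}{(1-\gamma)^2}+O(\sqrt\delta). \tag{S20}$$

*The sum over overlaps.* Uniformly in $0\le b\le\gamma$,

$$\frac1p\sum_{i=1}^p\Big(1-\frac{i-1}p\,b\Big)^{-2}=\int_0^1\frac{dq}{(1-qb)^2}+O(1/p)=\frac1{1-b}+O(1/p).$$

Substituting (S19) and (S20) into (S18) gives

$$\mathbb E\operatorname{Var}'F=\frac{\ell_k^2}p\Big(\frac1{1-\gamma}+\Delta_{kj}+\pi^0_{jk}\Big(\frac1{1-\gamma}-2\Big)+O(\sqrt\delta)\Big).$$

Since $\pi^0_{jk}=\mathbf 1_{j=k}/N_k$, the term containing $\pi_{jk}^0$ contributes $O(1/p)\mathbf 1_{j=k}$ to $N_k\mathbb EF^2$. It is absorbed by the error in (S17). Since $(1-\gamma)^{-1}+\Delta_{kj}\ge1$, the remaining error is relative:

$$e_{kj}=\big(1+O(\sqrt\delta)\big)(1-\ell_j)^2\Big[\mathbf 1_{j=k}+\frac{N_k\ell_k^2}p\Big(\frac1{1-\gamma}+\Delta_{kj}\Big)\Big].$$

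This holds uniformly in $j$ and $k$. Multiply by $a_j\ge0$ and sum over $j$. ∎

## SI 6 Estimates on the Sphere

**Lemma 7.** *For each $\alpha>0$ there are $c_1\in(0,1)$ and $d_1$ such that $\delta^2\le17p^{-c_1}$ for every dot product kernel, whenever $d\ge d_1$ and $p\le e^{\alpha d}$. One can take $c_1\to1$ as $\alpha\to0$.*

*Proof.* Let $n=d-1\ge9$. The sharp Sobolev inequality on $\mathbb S^n$ (Lieb, 1983; Beckner, 1993), at exponent four, states that

$$\|g\|_{L^4(\mu)}^2\le\sum_k\sqrt{H_k}\,\|P_kg\|^2,\qquad H_k=\prod_{i=0}^{k-1}\Big(\frac{3n+4i}{n+4i}\Big)^2. \tag{S21}$$

We compare $H_k$ with $M_k=\binom{n+k-1}k=\prod_{i<k}\frac{n+i}{i+1}$, which is at most $N_k$. The identity $(1+z)(1+4z)^2-z(3+4z)^2=1$ gives

$$\Big(\frac{3+4z}{1+4z}\Big)^2<\frac{1+z}z\qquad(z>0). \tag{S22}$$

Taking $z=i/n$ shows that $H_k\le9kM_k/n$ for $k\ge1$. Since $M_k\ge\binom{k+3}3\ge k^2$, we get $H_k\le N_k^{3/2}$ for all $k$.

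Call $k$ *low* if $N_k\le p^8$, and *high* otherwise. Since $M_k\ge(1+k/(n-1))^{n-1}$, a low $k$ satisfies $k/n\le z_*:=e^{16\alpha}-1$. Consider

$$(z,y)\mapsto2\log\frac{3+4z}{1+4z}\Big/\log\frac{1+z}{z+y}\quad\text{on }[0,z_*]\times[0,\tfrac12].$$

With the value $0$ at the origin, this function is continuous. By (S22) it is less than $1$ when $y=0$. So it is at most $1-c_1$ for small $y$, and we can take $c_1\to1$ as $z_*\to0$. Setting $z=i/n$ and $y=1/n$ gives $H_k\le N_k^{1-c_1}$ for all low $k$, when $d$ is large.

Now let $\|g\|_*^2=\sum_k(p/\ell_k)\|P_kg\|^2\le1$, and split $g$ into its low and high parts. We have $\ell_k/p\le1/\max(p,N_k)$. By (S21),

$$p\int g_{\rm low}^4\,d\mu\le\max_k\frac{pN_k^{1-c_1}}{\max(p,N_k)^2}\le p^{-c_1}.$$

For high $k$, (S21) gives $\int Q_k(x,\cdot)^4d\mu\le H_k/N_k^2\le p^{-4}$. The high part of $\bar G$ is a combination of these $Q_k$ with nonnegative weights summing to at most one, so it satisfies the same bound. The proof of Proposition 2, restricted to high modes, then gives $p\int g_{\rm high}^4d\mu\le1/p$. The triangle inequality in $L^4$ completes the proof. ∎

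*Proof of Proposition 4.* In the first admissible case, (4) holds with $A=1+A_0$ and $\zeta=0$.

In the second case, let $t=x^\top y$ and $\tau=\sum_{i\ge2s}h_i$. The kernel $\sum_{i\ge2s}h_it^i$ is dominated by $K$ as an operator. Its trace is $\tau$, and by Schur's test its norm is at most $\tau\,\mathbb Et^{2s}$. Hence

$$\sum_{\rho>m}\lambda_{(\rho)}\ge\tau\,(1-m\,\mathbb Et^{2s}).$$

For $d\ge d_0$,

$$\mathbb Et^{2s}=\prod_{i<s}\frac{2i+1}{2i+d}\le C(d_0)\,s^{-(d_0-1)/2}.$$

Choose $s=\lceil(2C(d_0)m)^{2/(d_0-1)}\rceil$. This gives (4) with $\zeta=2\beta/(d_0-1)$ and with $A$ depending only on $A_0,\beta,d_0$.

In both cases, Lemma 7 gives $\eta\le3(2Ap^\zeta\log p)^Cp^{-c_1/4}$. Given $0<c<c_1/4$, choose $d_0\ge d_1$ so that $\zeta\le10^{-3}$ and $C\zeta<c_1/4-c$. Then $\eta\le p^{-c}$ for large $p$, and Proposition 1 applies. ∎

*Proof of Proposition 5.* Laplace's formula states that $Q_m(t)=\mathbb E(t+\mathrm i\xi\sqrt{1-t^2})^m$, where $\xi$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. The base has modulus at most one. So $|Q_m(t)|\le|t|+(d-1)^{-1/2}$ for $m\ge1$.

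The measure $p\bar G(x,\cdot)^2\mu$ has mass at most $1$ and density at most $p$. The standard cap bound is $\mu(|t|>\theta)\le2e^{-d\theta^2/2}$. Hence, for $m\ge1$,

$$b_m\le\theta+(d-1)^{-1/2}+2pe^{-d\theta^2/2}.$$

Taking $\theta=2\sqrt{\log p/d}$ gives the bound on $b_*$. If $d,p\to\infty$ with $\log p=o(d)$, then $b_*\to0$. The conclusion follows from Propositions 3(a) and 4. ∎
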